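# When Pattern-by-Pattern Works but Cannot Be Learned Efficiently: A Computational Barrier for Logistic Models with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pattern-by-Pattern (PbP) strategy assigns a separate logistic model to each missingness pattern. Muller, Scornet and Josse showed that it can approximate Bayes probabilities closely, but it has up to $2^d$ submodels to fit. We ask whether some efficient procedure can match PbP whenever PbP is accurate. Assuming the subexponential hardness of Learning Parity with Noise, the answer is no, even when entries are deleted independently at an arbitrarily small constant rate. We construct logistic models with known coefficients for which the logistic risk of PbP tends to zero, while the error of every polynomial-time learner is at least $1/2-o(1)$. On the same models, vanishing error is attainable in polynomial time from complete training rows. It is also attainable from $d^2\operatorname{polylog}(d)$ incomplete rows if time is unlimited. The curse of dimensionality of PbP is therefore a computational barrier, which no imputation or parameter-sharing scheme removes in general.

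## 1. Introduction

When covariates are missing at prediction time, the coefficients of a logistic model do not determine the best prediction. Each missingness pattern has its own Bayes predictor, which depends on the covariate distribution. The Pattern-by-Pattern (PbP) strategy deals with this by using one logistic submodel per pattern.

Such submodels are usually misspecified (Reyero Lobo et al., 2024). Muller, Scornet and Josse (2025) proved that they are nevertheless within about $0.036$ of the Bayes probabilities when the covariates are Gaussian on each pattern. Their broader question was when PbP is an effective strategy. Approximation is one part of that question, and the number of submodels is the other. They observe that many datasets have few frequent patterns. Under independent deletions in high dimension, however, a test pattern has almost never appeared in the training set.

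Information must then be shared across patterns. Imputation, EM and pattern-dependent neural networks all do this. There is reason to hope for a general solution when data are Missing Completely at Random (MCAR). Every submodel solves a convex problem, and all these problems involve marginals of a single distribution. For least squares, one second-moment matrix determines all the solutions. So if PbP logistic regression predicts well, must some efficient algorithm predict well too?

**Contributions.** We show that it need not, with the largest possible gap in classification error. Fix any missing rate, for example one percent. Consider logistic models with independent deletions on which the risk of PbP tends to zero. With incomplete test inputs, the worst-case error is as follows.

| Training rows | Resources | Misclassification rate |
|---|---|---|
| Complete | Polynomial time | $o(1)$ (Proposition 3.1) |
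| Incomplete | $d^2\operatorname{polylog}(d)$ rows, unlimited time | $o(1)$ (Proposition 3.2) |
| Incomplete | Time $d^{c\log\log d}$ | At least $1/2-o(1)$ (Theorem 3.4) |

The last line is our main result. It is conditional on a standard cryptographic assumption and places no restriction on the form of the predictor. The two propositions are short arguments from known tools. They show that the barrier comes neither from the classification task itself nor from a lack of information.

**Outline.** Section 2 defines the problem. Section 3 states the results and explains the construction. The proofs are in the appendices.

**Related work.** PbP predictors appear as reduced models in Saar-Tsechansky and Provost (2007) and as pattern submodels in Fletcher Mercaldo and Blume (2020). Ayme et al. (2022) bound the risk of PbP least squares in terms of the pattern distribution. Rostamizadeh et al. (2011), Le Morvan et al. (2020) and Ma et al. (2025) share parameters across patterns by imposing structure.

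Ray Choudhury et al. (2026) efficiently estimate the complete-data logistic coefficients under independent deletions, for unknown bounded covariate distributions. Our barrier holds even when those coefficients are given. Kou et al. (2026) prove exponential *sample* lower bounds for learning halfspaces from erased rows when test inputs are complete. Here the test inputs are incomplete too, and the sample complexity is polynomial. Computational limits with missing data have been studied for parameter estimation (Verchand et al., 2026) and clustering (Even, 2026).

The closest hardness results concern noisy halfspaces under the 0–1 loss (Daniely, 2016; Diakonikolas et al., 2022; Tiegel, 2023). They do not imply our theorem. Their instances are hard with complete rows, which Proposition 3.1 rules out when the logistic risk is small. We know of no earlier computational lower bound for matching PbP under independent deletions.

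## 2. Problem Setting

**Missing data.** Let $X\in\mathbb R^d$ be the input, $Y\in\{0,1\}$ the response and $M\in\{0,1\}^d$ the mask, with $M_j=1$ when $X_j$ is missing. Write $obs(m)=\{j:m_j=0\}$ and $\widetilde X=(M,X_{obs(M)})$. A complete row is a draw of $(X,Y)$, and an incomplete row is a draw of $(\widetilde X,Y)$. Rows are independent.

**Assumption 2.1 (Independent MCAR).** The entries of $M$ are independent Bernoulli variables with parameter $p\in(0,1)$, independent of $(X,Y)$.

**Assumption 2.2 (Logistic model with finite precision).** With $\sigma(t)=1/(1+e^{-t})$, we have $\mathbb P[Y=1\mid X]=\sigma(\beta^{\star\top}X)$. The entries of $X$ are integers bounded in absolute value by $B=2^{(\log_2d)^4}$.

Each covariate thus has polylogarithmically many digits.

**Supervised learning.** The logistic risk of a probability forecast $\eta$ is
$$\mathcal R(\eta)=\mathbb E\big[-Y\log\eta(\widetilde X)-(1-Y)\log(1-\eta(\widetilde X))\big].$$
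It is minimized by $\eta^\star(\widetilde X)=\mathbb E[Y\mid\widetilde X]$. Thresholding $\eta$ at $1/2$ gives a misclassification rate of at most $\mathcal R(\eta)/\log2$.

A *learner* is a randomized algorithm that reads training rows and one test input $\widetilde X$, then outputs a label $\widehat Y$. Its running time includes training and prediction. Its error $\mathbb P[\widehat Y\ne Y]$ averages over all of this randomness.

**Pattern-by-Pattern approaches.** A PbP predictor has the form
$$\eta_\alpha(\widetilde X)=\sigma\big(\alpha_{0,M}+\alpha_M^\top X_{obs(M)}\big).$$
Let $\mathcal R_{\rm PbP}$ be the smallest risk of such a predictor with all coefficients in $[-B,B]$. We write $\mathcal P_d(p,\beta^\star,\varepsilon)$ for the laws that satisfy Assumptions 2.1 and 2.2 and have $\mathcal R_{\rm PbP}\le\varepsilon$.

On this class, Pinsker's inequality shows that the best PbP predictor satisfies $\mathbb E|\eta_\alpha-\eta^\star|\le\sqrt{\varepsilon/2}$. For small $\varepsilon$, PbP therefore works for both classification and probability estimation.

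Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3. Learnability of the PbP Predictor

### 3.1 Two Tractable Cases: Complete Rows or Unlimited Time

With complete training rows, one can wait for the test pattern and fit only the submodel it requires.

**Proposition 3.1.** *Grant Assumptions 2.1 and 2.2. There is a learner that uses $n$ complete rows, runs in time polynomial in $n$ and $d$, and has error at most*
$$\mathcal R_{\rm PbP}/\log2+C\sqrt{d/n}.$$

Incomplete rows also carry enough information.

**Proposition 3.2.** *Grant Assumptions 2.1 and 2.2. There is an estimator $\widehat\eta$, based on $n$ incomplete rows, such that*
$$\mathbb E\,\mathcal R(\widehat\eta)\le\mathcal R_{\rm PbP}+C\,\frac{d\log(2Bdn)}{\sqrt n}.$$

Both proofs are in Appendix A. The second estimator searches through exponentially many candidates.

### 3.2 The Computational Barrier

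For a key $\theta\in\mathbb F_2^k$, a sample of Learning Parity with Noise (LPN) is a pair $(a,\langle a,\theta\rangle+e)$. Here $a$ is uniform in $\mathbb F_2^k$, and $e$ is an independent Bernoulli variable with parameter $q$ (Blum et al., 1993).

**Assumption 3.3 (Subexponential LPN).** There exist $q,\delta\in(0,1/2)$ with the following property. Every family of randomized circuits of size at most $2^{k^{1/2+\delta}}$ has advantage $o(1)$ in distinguishing independent LPN samples, with a common uniform key, from independent uniform elements of $\mathbb F_2^{k+1}$.

Assumptions of this strength are used in cryptography (Yu et al., 2019). The algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(k/\log k)}$, far above the assumed bound.

**Theorem 3.4.** *Grant Assumption 3.3, let $c=\delta/400$, and fix any $p\in(0,1)$. There exist explicit vectors $\beta_d^\star\in\{0,1\}^d$ and numbers $\varepsilon_d\to0$ such that every learner that uses incomplete rows and runs in time $d^{c\log\log d}$ satisfies*
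$$\liminf_{d\to\infty}\ \sup_{\mathbb P\in\mathcal P_d(p,\beta_d^\star,\varepsilon_d)}\mathbb P[\widehat Y\ne Y]\ \ge\ \frac12 .$$

The proof is in Appendix B. It gives a somewhat stronger statement. The hard law is drawn at random, independently of the learner, and the learner may be told its full description apart from a key of $O(\log^2d)$ bits.

The theorem covers every polynomial-time implementation of multiple imputation, EM, random forests or neural networks. It does not matter whether the imputation uses the response or the mask. The theorem also limits what approximation results can establish: closeness of the submodels to the Bayes probabilities does not by itself yield an efficient method that beats guessing.

### 3.3 Illustration with Two Observed Features

This subsection is informal. Let $Z=2Y-1$. Suppose that a pattern selects an *address* $u$ and exposes only two numbers, $\psi_\pm(u)=ZF_\pm(A(u))$. The integer $A(u)$ is random, and its parity is a noisy copy of a secret bit attached to $u$. The polynomials $F_\pm$ are chosen to give the following behavior.

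| Event | $\psi_+(u)$ | $\psi_-(u)$ |
|---|---|---|
| $\lvert A(u)\rvert\le D$ (typical) | $Z(-1)^{A(u)}$ | $-Z(-1)^{A(u)}$ |
| $\lvert A(u)\rvert>D$ (rare) | Large, with sign $Z$ | Large, with sign $Z$ |

The submodel for address $u$ uses whichever feature is positively associated with $Z$. A learner facing a new address must predict its secret bit, which is an LPN problem.

Under MCAR, the values at all addresses must be stored in $d$ numbers before the mask is drawn, and they must be readable by linear forms. This is possible because $F_\pm$ have low degree. A low-degree polynomial that follows parity on $[-D,D]$ is very large outside that interval. We give those large values the correct sign. The logistic loss then does not penalize them, although the squared loss would.

The main difficulty is the mechanism. Independent deletions do not select a single address. They expose groups of neighboring addresses, and comparing neighbors could reveal the key. We control this in three steps:

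1. A pattern reveals only the values at the addresses it exposes (Lemma B.3).
2. Those values reveal only noisy parities (Lemma B.2).
3. The parities, even at neighboring addresses, can be simulated from independent LPN samples (Lemmas B.5 and B.6).

Several ingredients have precedents. Interpolating parity on a central window is the device of Daniely (2016). Lemma B.2 extends the classical examples of lattice laws whose characteristic functions agree up to sign (Feller, 1971). The encoding draws on ramp secret sharing (Blakley and Meadows, 1984), partial garbling (Ishai and Wee, 2014), robust conditional disclosure of secrets (Applebaum et al., 2020) and superimposed codes (Kautz and Singleton, 1964). We prove every property of these tools that we use.

## 4. Conclusion

Deleting a small constant fraction of the training entries can turn an efficiently solvable logistic prediction problem into one where, under Assumption 3.3, no efficient learner beats guessing. This happens although PbP is asymptotically perfect and nearly quadratically many rows suffice to match it.

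The result is asymptotic, and the time bound is superpolynomial rather than exponential. The hard covariates are artificial and have a quasi-polynomial range. The theorem says nothing against PbP on Gaussian data or on data with few patterns. It shows that some such restriction is needed for an efficient guarantee. Whether the barrier persists with polynomially bounded covariates and coefficients remains open.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Proposition 3.1

Given the test pattern $m$, keep the columns $obs(m)$ of the training set. Minimize the empirical logistic loss over the coefficient box to accuracy $1/n$. The ellipsoid method does this in time polynomial in $n$, $d$ and $\log B$.

By MCAR, the restricted rows have the law of $(X_{obs(m)},Y)$ given $M=m$. The expected empirical loss of the fit is therefore at most the optimal risk on pattern $m$, plus $1/n$. Dividing by $\log2$ bounds its expected training error. The Vapnik–Chervonenkis inequality for halfspaces bounds the expected difference between test and training error by $C\sqrt{d/n}$. Averaging over $m$ concludes the proof. ∎

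### A.2 Proof of Proposition 3.2

We use the progressive mixture rule (Yang, 2000; Catoni, 2004). Given a finite class $\mathcal F$ of forecasts and $N$ independent observations from any law, it returns a forecast whose expected logistic risk is at most $\min_{\mathcal F}\mathcal R+\log|\mathcal F|/(N+1)$.

Discretize the coefficient box with mesh $1/(n(d+1)B)$. This changes each score, and hence each loss, by at most $1/n$. The grid has log-cardinality at most $Cd\log(2Bdn)$.

For a table $T$ of $N$ complete rows, define a forecast $\eta_T$ as follows. On pattern $m$, apply the mixture rule to the grid, using the labels and the columns $obs(m)$ of $T$. If $T$ is drawn from the law of $(X,Y)$, MCAR gives
$$\mathbb E_T\,\mathcal R(\eta_T)\le\mathcal R_{\rm PbP}+\frac1n+\frac{Cd\log(2Bdn)}N .$$
Some fixed table therefore satisfies this bound.

There are at most $(2(2B+1)^d)^N$ tables. Following the small-database idea of Blum, Ligett and Roth (2008), we enumerate them all and apply the mixture rule to $\{\eta_T\}$ with the $n$ incomplete rows. This adds at most $CNd\log(2B)/n$ to the risk. Take $N=\lceil\sqrt n\rceil$. ∎

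## Appendix B. Proof of Theorem 3.4

### B.1 Two preliminary lemmas

**Lemma B.1.** *For each integer $D\ge1$, there are rational polynomials $F_+,F_-$ of degree $4D+2$ such that, for $f\in\{\pm1\}$ and $a\in\mathbb Z$,*
$$F_f(a)=f\cdot(-1)^a\quad\text{if }|a|\le D,\qquad 1\le F_f(a)\le2(|a|+D)^{4D+2}\quad\text{if }|a|>D.$$

*Proof.* Let $Q(a)=\prod_{j=-D}^D(a-j)$. Let $I$ be the polynomial of degree at most $2D$ that interpolates $(-1)^a$ on $\{-D,\dots,D\}$. Set $F_\pm=Q^2\pm I$.

For an integer $|a|>D$, we have $|Q(a)|\ge6$, and Lagrange's formula gives
$$|I(a)|\le|Q(a)|\sum_{j=-D}^D\frac1{(D+j)!\,(D-j)!}=|Q(a)|\frac{4^D}{(2D)!}\le2|Q(a)|.$$
Hence $1\le F_\pm(a)\le2Q(a)^2$. ∎

**Lemma B.2.** *For each integer $s\ge1$, there are symmetric laws $\pi_0$ on the even integers and $\pi_1$ on the odd integers, with variances at most $Cs^2$, that have the following property.*

*Let $w_x\sim\pi_{b_x}$ be independent, with $x$ in a finite set. Let $E_1,\dots,E_{s'}$ be subsets, with $s'\le s$, each containing an element that belongs to no other. Then the joint law of the sums $\sum_{x\in E_j}w_x$ depends on $b$ only through the parities $\sum_{x\in E_j}b_x \bmod 2$.*

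*Proof.* Let $\kappa(y)=\big(\sin(y/4s)/(y/4s)\big)^4$, and let $\pi_b$ be proportional to $\kappa$ on $b+2\mathbb Z$. The Fourier transform $\widehat\kappa$ vanishes outside $(-1/s,1/s)$. Poisson summation gives
$$\sum_{y\in b+2\mathbb Z}\kappa(y)e^{ity}=\frac12\sum_{l\in\mathbb Z}(-1)^{bl}\,\widehat\kappa(t-\pi l).$$
Both normalizing constants thus equal $\widehat\kappa(0)/2$, which is a constant times $s$. Since $\sum_yy^2\kappa(y)\le Cs^3$, the variance bound follows. With $\chi=\widehat\kappa/\widehat\kappa(0)$, the characteristic function of $\pi_b$ is
$$\varphi_b(t)=\sum_{l\in\mathbb Z}(-1)^{bl}\chi(t-\pi l).$$

The joint characteristic function of the sums is $\prod_x\varphi_{b_x}\big(\sum_{j:x\in E_j}t_j\big)$. Each $E_j$ has an element of its own, so the product vanishes unless $t_j=\pi l_j+r_j$ with $l_j\in\mathbb Z$ and $|r_j|<1/s$ for every $j$. In that case, every partial sum of the $r_j$ has absolute value below $1$. The product then equals
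$$\prod_x\chi\Big(\sum_{j:x\in E_j}r_j\Big)\ \prod_j(-1)^{l_j\sum_{x\in E_j}b_x},$$
which depends on $b$ only through the stated parities. ∎

### B.2 The construction

**Parameters.** Let $\gamma=\delta/4$. For an integer $k$, put
$$L=\lceil k^{1/2+3\gamma}\rceil,\qquad D=\lceil k^{1/2+2\gamma}\rceil,\qquad \ell=\lceil\sqrt k\rceil,$$
$$J=\lfloor\gamma\log_2k\rfloor,\qquad s=2^J,\qquad h=4sk,\qquad \nu=2J+4.$$
Given $d$, take the largest $k$ with $2^{10L}\le d$. All estimates below hold for $d$ large enough, depending on $p,q,\delta$. We will use
$$d\le2^{11L},\qquad LJ=o(k),\qquad (D+\ell)\log k=o(L),\qquad L+h\nu+k\le\ell L.\tag{1}$$

The law of a row is specified by a key $\theta\in\mathbb F_2^k$ and by *public parameters*. All of these are drawn once, uniformly and independently. There is one public matrix $\Gamma$, described below. In addition, the construction has $J2^L$ *replicas*, each with its own public parameters:

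- a matrix $H_0\in\mathbb F_2^{L\times\ell L}$ and a vector $v\in\mathbb F_2^L$;
- matrices $H_1,\dots,H_h\in\mathbb F_2^{\nu\times\ell L}$;
- a vector $G(i,x)\in\mathbb F_2^k$ for each *cell* $(i,x)\in[h]\times\mathbb F_2^\nu$.

An *address* is a vector $u=(u_1,\dots,u_\ell)\in(\mathbb F_2^L)^\ell$. It is *valid* in a replica if $H_0u=v$. We omit the replica index and write
$$a(u)=\sum_{i=1}^hG(i,H_iu),\qquad f_\theta(u)=(-1)^{\langle a(u),\theta\rangle}.$$

**Hidden functions.** To generate a row, draw a uniform sign $Z$. Define $q'\in(0,1/2)$ by $(1-2q')^{h/2}=1-2q$. Independently for each cell of each replica, draw
$$e(i,x)\sim\text{Bernoulli}(q'),\qquad w(i,x)\sim\pi_{\langle G(i,x),\theta\rangle+e(i,x)}.$$
Replace $w(i,x)$ by $0$ if its absolute value exceeds $2^k$. By Chebyshev's inequality, the probability that any such *truncation* occurs in a row is at most $2^{-k}$, whatever the parities of the cells. Set
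$$A(u)=\sum_{i=1}^hw(i,H_iu),\qquad \psi_\pm(u)=\mathbf 1\{H_0u=v\}\,Z\,F_\pm(A(u)).$$
Lemma B.1 gives $|\psi_\pm|\le2^{k^2}$.

The Walsh–Fourier spectrum of $A$ lies in the union of the row spaces of $H_1,\dots,H_h$. Let $\Xi$ be the set of sums of $4D+2$ elements of this union and one element of the row space of $H_0$. This set depends only on the public parameters, and
$$\psi_\pm(u)=\sum_{\xi\in\Xi}\widehat\psi_\pm(\xi)\prod_{t=1}^\ell(-1)^{\langle\xi_t,u_t\rangle},\qquad |\Xi|\le2^L(h2^\nu)^{4D+2}=2^{L+o(L)}.\tag{2}$$
The coefficients can be computed from $Z$ and $w$ in time polynomial in $d$, by expanding the polynomials.

**Contents of the modules.** Each replica has $\ell$ *blocks*. Block $t$ has one *module* $(t,o)$ for each $o\in\mathbb F_2^L$. A *pad* is a fresh uniform variable on $[0,2^{3k^2}]$.

Fix a prime $P\in(kL,2kL]$ and let $\Omega=\mathbb F_P^2$. Let $\mathcal C(o)\subset\Omega$ be the graph of the polynomial over $\mathbb F_P$ whose coefficients are the bits of $o$. Two distinct graphs share fewer than $L$ points. Among any $k$ of them, each therefore has a point that lies in none of the others.

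For each of the two functions $\psi=\psi_\pm$, put $U_0[\xi]=2^k\widehat\psi(\xi)$. For $1\le t<\ell$, let $U_t$ be an array of pads indexed by $\Omega^t\times\Xi$. For $t<\ell$, module $(t,o)$ receives the numbers
$$(-1)^{\langle\xi_t,o\rangle}U_{t-1}[\iota,\xi]-\sum_{j\in\mathcal C(o)}U_t[(\iota,j),\xi],\qquad \iota\in\Omega^{t-1},\ \xi\in\Xi.\tag{3}$$
Module $(\ell,o)$ receives the numbers
$$\sum_{\xi\in\Xi}(-1)^{\langle\xi_\ell,o\rangle}U_{\ell-1}[\iota,\xi],\qquad\iota\in\Omega^{\ell-1}.\tag{4}$$
By (1) and (2), each module receives at most $\Lambda=2^{2L}$ numbers in total. Completed with zeros, they form its *content*, a vector in $\mathbb R^\Lambda$.

**Covariates.** Each module occupies $\mu=2^{7L}$ coordinates of $X$. Let $O\sim\text{Binomial}(\mu,1-p)$, and let $\tau$ be the largest integer with $\mathbb P[O\ge\tau]\ge2^{-L}$. Every atom of $O$ has mass at most a constant, depending on $p$, times $\mu^{-1/2}$. Hence
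$$2^{-L}\le\mathbb P[O\ge\tau]\le\mathbb P[O>\tau-\Lambda]\le(1+1/\ell)\,2^{-L}.\tag{5}$$
In particular $\tau>\Lambda$.

The public matrix $\Gamma$ is uniform in $\{1,\dots,2^k\}^{\mu\times\tau}$ and is shared by all modules. To obtain the coordinates of a module, append $\tau-\Lambda$ pads to its content and multiply by $\Gamma$.

There are also $g=\lceil k/p\rceil$ *label coordinates*. The first $g-1$ are pads, and the last is chosen so that the $g$ coordinates sum to $dZ$.

This uses $g+J\ell2^{9L}\le d$ coordinates and at most $3d$ pads. Set the remaining coordinates to zero, and round every coordinate down to obtain $X$. Then $\|X\|_\infty\le2^{4k^2}\le B$.

**Response and mask.** Let $\beta_d^\star$ be the indicator vector of the label coordinates. Draw $Y$ from the logistic model given $X$, and draw $M$ according to Assumption 2.1. Both assumptions of Section 2 then hold exactly. Since $|\beta_d^{\star\top}X-dZ|\le g$, the conditional probability that $2Y-1\ne Z$, given all other variables, is at most $e^{-d/2}$.

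### B.3 What a pattern reveals

A module is *readable* if at least $\tau$ of its coordinates are observed. It is *closed* if at most $\tau-\Lambda$ are observed, and *open* otherwise. Readable modules are open. An address $u$ is readable, or open, if all the modules $(t,u_t)$ are.

Call a mask *regular* if the following hold.

- **(R1)** Some label coordinate is missing.
- **(R2)** Each block has at most $k$ open modules.
- **(R3)** Certain square submatrices of $\Gamma$ have inverses of operator norm at most $2\tau$. For each readable module, take its first $\tau$ observed rows. For each closed module with $j\ge1$ observed rows, take those rows and the first $j$ pad columns.

Averaging over $\Gamma$ and $M$, we have
$$\mathbb P[M\text{ is not regular}]\le3d\,2^{-k}.\tag{6}$$
Indeed, (R1) fails with probability $(1-p)^g\le e^{-k}$. By (5), a given block violates (R2) with probability at most $2^k/k!\le2^{-k}$.

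For (R3), consider a $j\times j$ submatrix and condition on all its rows but one. A unit vector orthogonal to those rows has an entry of magnitude at least $j^{-1/2}$. Condition also on the other entries of the remaining row. At most one of the $2^k$ values of that entry puts the row at distance less than $1/(2\sqrt j)$ from the span of the others. Outside an event of probability $j2^{-k}$, all $j$ such distances are therefore at least $1/(2\sqrt j)$. The squared Frobenius norm of the inverse is the sum of their inverse squares, so it is at most $4j^2$. A union bound gives (6).

**Lemma B.3.** *Fix the public parameters and a regular mask $m$.*

*(a) Let $u$ be readable in a replica, and let $f\in\{\pm1\}$. Before rounding, $\psi_f(u)$ equals a fixed linear form in the observed coordinates of that replica. Its coefficients are at most $2d^22^{-k}$ in absolute value.*

*(b) Consider two values of $Z$ and of the functions $\psi_\pm$ of all replicas, with spectra as in (2) and bounded by $2^{k^2}$. Suppose that the functions agree at every open address of every replica. Then the two resulting laws of $X_{obs(m)}$ are within $2^{-k}$ in total variation.*

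*Proof.* (a) For $0\le t<\ell$, define
$$T_t=\sum_{\xi\in\Xi}\ \prod_{t'>t}(-1)^{\langle\xi_{t'},u_{t'}\rangle}\sum_{\iota\in\mathcal C(u_1)\times\dots\times\mathcal C(u_t)}U_t[\iota,\xi].$$
Then $T_0=2^k\psi_f(u)$. By (3), $T_{t-1}-T_t$ is a signed sum of entries of the content of module $(t,u_t)$. By (4), $T_{\ell-1}$ is a sum of entries of the content of module $(\ell,u_\ell)$. By (R3), each of these contents is a linear function of its module's observed coordinates, with norm at most $2\tau$. Summing over $t$ and dividing by $2^k$ gives a linear form with coefficients at most $2\tau\sqrt\Lambda\,2^{-k}$.

(b) Before rounding, the covariates are linear in $Z$, the arrays $U_0$ and the pads. We construct a shift of the pads that cancels the change in $(Z,U_0)$ on every observed coordinate.

Fix a replica and one of its two functions, and let $\Delta U_0$ be the change in $U_0$. By (R2), each open module $(t,o)$ has a point $j_t(o)\in\mathcal C(o)$ that belongs to no other open module's set in that block. For $1\le t<\ell$ and open modules $(1,u_1),\dots,(t,u_t)$, set
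$$\Delta U_t\big[(j_1(u_1),\dots,j_t(u_t)),\xi\big]=\Delta U_0[\xi]\prod_{t'\le t}(-1)^{\langle\xi_{t'},u_{t'}\rangle}.$$
Set all other entries of $\Delta U_t$ to zero.

For an open module $(t,o)$ with $t<\ell$, only $j=j_t(o)$ can contribute to the change in the sum in (3). That contribution cancels the change in the first term. For an open module in block $\ell$, the change in (4) is either zero or $2^k$ times the change in $\psi$ at an open address, which is also zero. The contents of all open modules are therefore unchanged.

In a closed module, each content entry changes by at most $d\,2^{k^2+k+1}$. By (R3), a shift of that module's own pads cancels the effect on its observed coordinates. By (R1), a change in $Z$ can be moved onto a missing label coordinate, by shifting at most one pad by $2d$.

The resulting shift does not depend on the pads, and its entries are at most $2^{2k^2}$ in absolute value. It changes the law of the pads by at most $3d\,2^{2k^2}/2^{3k^2}\le2^{-k}$ in total variation. Rounding cannot increase this distance. ∎

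### B.4 PbP works

**Lemma B.4.** *The average of $\mathcal R_{\rm PbP}$ over the key and the public parameters tends to zero.*

*Proof.* Let $N$ be the number of valid readable addresses in a replica. Each address is valid with probability $2^{-L}$, and these events are pairwise independent. By (5), the number of readable modules in a block has mean in $[1,1+1/\ell]$ and second moment at most $6$. Hence
$$2^{-L}\le\mathbb EN\le e\,2^{-L},\qquad\mathbb EN^2\le\mathbb EN+6^\ell2^{-2L}\le4\cdot2^{-L}.$$
The Cauchy–Schwarz inequality gives $\mathbb P[N\ge1]\ge2^{-L}/4$.

If $N\ge1$, let $u$ be the first valid readable address and put $S=\psi_{f_\theta(u)}(u)$. Otherwise put $S=0$. By Lemma B.1, we always have $ZS\ge-1$. If $N\ge1$ and no truncation occurs, then
$$ZS\ge f_\theta(u)(-1)^{A(u)}=(-1)^{\sum_ie(i,H_iu)}.$$
The last sign has mean $\rho=(1-2q)^2$. Since $\cosh\rho-\rho\sinh\rho\le1-\rho^2/2$, we obtain
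$$\mathbb E\big[e^{-\rho ZS}\mid\theta,\ N\ge1\big]\le1-\rho^2/2+e\,2^{-k}\le1-\rho^2/4.$$
Given $\theta$, the variables $ZS$ of different replicas are independent. Let $W$ be $\rho$ times the sum of the variables $S$ over all replicas. Then
$$\mathbb E\,e^{-ZW}\le\big(1-\rho^22^{-L}/16\big)^{J2^L}\le e^{-\rho^2J/16}.$$

On a regular pattern, Lemma B.3(a) writes $W$ as a linear form in the unrounded observed covariates. Its coefficients depend only on the pattern, the key and the public parameters. Their absolute values sum to at most $2d^32^{-k}\le1$, so rounding changes the form by at most $1$.

Use this form as the PbP score on regular patterns, and use the score $0$ on the others. Since $\log(1+e^{-x})\le e^{-x}$ and $|W|\le d\,2^{k^2}$, the average risk is at most
$$e^{1-\rho^2J/16}+3d\,2^{-k}+e^{-d/2}\big(2+d\,2^{k^2}\big),$$
which tends to zero. ∎

Let $\varepsilon_d$ be the square root of this last bound. By Markov's inequality, the random law belongs to $\mathcal P_d(p,\beta_d^\star,\varepsilon_d)$ with probability at least $1-\varepsilon_d$.

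### B.5 Simulating rows from LPN samples

Given a mask and a replica, list its valid open addresses as $u^1,\dots,u^{s'}$. Let $\mathbf e$ be the first basis vector of $\mathbb F_2^\nu$. An index $i\in[h]$ is *separating* if the $2s'$ points $H_iu^j$ and $H_iu^j+\mathbf e$ are all distinct.

Call the mask *good* if it is regular and every replica satisfies the following.

- **(G1)** $s'\le s$.
- **(G2)** At least $h/2$ indices are separating.
- **(G3)** The matrix obtained by stacking $H_0,\dots,H_h$ has full row rank.
- **(G4)** The following affine map from $\mathbb F_2^h$ to $(\mathbb F_2^k)^{s'}$ is onto:
$$\Phi(\omega)=\Big(\sum_{i=1}^hG(i,H_iu^j+\omega_i\mathbf e)\Big)_{j\le s'}.$$

**Lemma B.5.** *Averaging over the public parameters, a random mask is good with probability at least $1-2^{-LJ/3}$.*

*Proof.* Under (R2), a replica has at most $k^\ell\le2^{L/2}$ open addresses. Any set of more than $2^J$ addresses contains $J+2$ affinely independent ones. Such addresses are valid independently of one another. Thus (G1) fails with probability at most $(2^{L/2}2^{-L})^{J+2}\le2^{-LJ/2}$.

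Condition on the mask, $H_0$ and $v$, and assume (G1). The indices fail to be separating independently, each with probability at most $s^22^{-\nu}=1/16$. Thus (G2) fails with probability at most $2^h16^{-h/2}\le2^{-k}$. By (1), (G3) fails with probability at most $2^{-k}$.

Condition also on $H_1,\dots,H_h$, and assume (G2). The columns of the linear part of $\Phi$ at separating indices are independent uniform vectors. Thus (G4) fails with probability at most $2^{ks-h/2}\le2^{-k}$.

Sum these bounds over the $J2^L$ replicas, add (6), and use (1) together with $J\to\infty$. ∎

We now describe a simulator. It knows the public parameters and has access to an oracle that returns either LPN samples or uniform pairs. It produces one incomplete row as follows.

1. Draw a uniform sign $Z$ and a mask $M^\circ$ with independent Bernoulli($p$) entries. If $M^\circ$ is not good, output a fixed dummy row. Otherwise perform steps 2–4 in each replica, where $u^1,\dots,u^{s'}$ refer to $M^\circ$.
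2. Request $s'$ oracle samples $(a_j,y_j')$. Draw $\omega$ uniformly from $\Phi^{-1}(a_1,\dots,a_{s'})$.
3. Using (G3), choose $z\in(\mathbb F_2^L)^\ell$ with $H_0z=0$ and $H_iz=\omega_i\mathbf e$ for all $i\ge1$. The choice depends only on $\omega$ and the public parameters. Define $M$ by giving module $(t,o+z_t)$ the mask that $(t,o)$ has in $M^\circ$. Coordinates outside the modules keep their mask.
4. Fix a set $\mathcal I$ of $h/2$ separating indices and an element $i_0\in\mathcal I$. Draw the noise variables $e(i,x)$ for $i\notin\mathcal I$, and put
$$y_j=y_j'+\sum_{i\notin\mathcal I}e\big(i,H_i(u^j+z)\big).$$
Draw $w$ from $\pi_{y_j}$ at the cell $(i_0,H_{i_0}(u^j+z))$, for each $j$, and from $\pi_0$ at every other cell.
5. Build $X$ from $Z$ and $w$ as in Section B.2. Output $(M,X_{obs(M)})$ with the label $(1+Z)/2$.

Step 3 only permutes modules within blocks, so $M$ is regular. Its valid open addresses are the $u^j+z$, and they satisfy $a(u^j+z)=a_j$.

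The simulator runs in time polynomial in $d$, using Gaussian elimination in steps 2 and 3. It can be implemented with finite precision at a cost of $2^{-k}$ per row in total variation. The laws $\pi_b$ can be sampled by rejection from weights proportional to $1/((|y|+1)(|y|+2))$. The pads can be drawn on a fine dyadic grid, because every nonconstant coordinate has density at most $1$ before rounding.

**Lemma B.6.** *Draw the public parameters and simulate $n+1$ rows, where $n\le2^{LJ/8}$.*

*(a) If the oracle returns LPN samples with a uniform key, the public parameters and rows are jointly within $o(1)$ in total variation of those of Section B.2.*

*(b) If the oracle returns uniform pairs, no rule that sees the public parameters, the first $n$ rows and the last input predicts the last label with probability above $1/2+o(1)$.*

*Proof.* (a) Fix the key and public parameters that satisfy (G3) in every replica. A true mask can be generated by drawing $M^\circ$, drawing an independent uniform $\omega$ in each replica, and applying step 3. This is because an independent permutation of the modules preserves the law of the mask.

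Condition on a good $M^\circ$. Since $\Phi$ is affine and onto, the simulator's $\omega$ is also uniform. In a true row, before truncation, the parity of $A(u^j+z)$ is
$$\langle a(u^j+z),\theta\rangle+\sum_{i\in\mathcal I}e\big(i,H_i(u^j+z)\big)+\sum_{i\notin\mathcal I}e\big(i,H_i(u^j+z)\big).$$
The sums over $\mathcal I$ involve disjoint sets of $h/2$ cells. They are therefore independent Bernoulli($q$) variables, independent of $\omega$ and of the remaining noise. It follows that $\omega$ and these parities have the same joint law as the simulator's $(\omega,y_1,\dots,y_{s'})$.

Each address $u^j+z$ has a cell of its own at index $i_0$, and $s'\le s$. By Lemma B.2, we can couple the true and simulated rows so that all the untruncated values $A(u^j+z)$ agree. Unless a truncation occurs, the functions $\psi_\pm$ then agree at every open address, since they vanish at invalid ones.

Lemma B.3(b) now couples the observed covariates with failure probability at most $2^{-k}$. The labels differ with probability at most $e^{-d/2}$. With Lemma B.5, the total variation over all rows is at most
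$$(n+1)\big(2^{-LJ/3}+C2^{-k}+e^{-d/2}\big)=o(1).$$

(b) Given the public parameters, the last row is independent of the others. In that row, the bits $y_j$ are independent and uniform given $(M,Z)$. Let $\zeta$ collect the signs $\zeta_j=Z(-1)^{y_j}$ of all replicas. Then $(M,\zeta)$ is independent of $Z$, as is the event that $M^\circ$ is good.

By (5), the expected number of valid open addresses over all replicas is at most $eJ$. At each of them, the untruncated $A$ is conditionally centered, with variance at most $Chs^2$. The probability that some such value lies outside $[-D,D]$ is therefore at most
$$CJhs^2/D^2\le CJk^{-\gamma}=o(1).$$

Exclude this event, the event of truncation, and the event that $M^\circ$ is not good. Lemma B.1 then gives $\psi_\pm(u^j+z)=\pm\zeta_j$, and $\psi_\pm$ vanishes at all other open addresses. By Lemma B.3(b), the conditional law of the observed covariates is within $2^{-k}$ of a law that depends only on $(M,\zeta)$ and the public parameters. Up to $o(1)$ in total variation, everything the rule sees is thus independent of the uniform sign $Z$. ∎

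### B.6 End of the proof

Consider a learner with running time $d^{c\log\log d}$, and let $\mathrm{err}_d$ be its worst-case error on $\mathcal P_d(p,\beta_d^\star,\varepsilon_d)$. Since $d\le2^{11L}$ and $c=\gamma/100$, its running time is at most $2^{LJ/8}$. So is the number $n$ of rows it reads.

Build a distinguisher that draws the public parameters, simulates $n+1$ rows, and accepts if the learner misclassifies the last one. It can be implemented by circuits of size
$$2^{O(L\log k)}\le2^{k^{1/2+\delta}},$$
because $3\gamma<\delta$.

With LPN samples, Lemmas B.4 and B.6(a) show that it accepts with probability at most $\mathrm{err}_d+\varepsilon_d+o(1)$. With uniform samples, Lemma B.6(b) shows that it accepts with probability at least $1/2-o(1)$.

Suppose that $\mathrm{err}_d\le1/2-\epsilon$ for some $\epsilon>0$ and infinitely many $d$. The distinguisher then has advantage at least $\epsilon-o(1)$ for infinitely many $k$, which contradicts Assumption 3.3. Hence $\liminf_d\mathrm{err}_d\ge1/2$. ∎
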